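# Global Convergence of Finite-Particle Coulomb MMD Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving $N$ particles down the gradient of a maximum mean discrepancy (MMD) is a basic way to approximate a distribution. Existing global guarantees treat infinitely many particles, well-prepared initial conditions, or trajectories that satisfy an extra assumption. We remove these restrictions for the regularized Coulomb kernel on the $d$-dimensional torus, $d\ge2$. For every bounded target density, all local minima approach the target as $N\to\infty$. For regular targets, including those with disconnected support, every local minimum attains the optimal Wasserstein rate $N^{-1/d}$. Gradient descent reaches this accuracy from almost every initialization, and perturbed descent reaches it in polynomial time from every initialization. For a target made of $N$ atoms, bad local minima can occur. Even then, gradient flow from a random start recovers all the atoms simultaneously, with probability tending to one as the regularization vanishes.

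## 1 Introduction and Background

Many learning methods move a finite set of points until its empirical distribution resembles a target. When resemblance is measured by an MMD, each point is attracted by the target and repelled by the other points. This mechanism appears in generative modeling (Li et al., 2015), particle quantization (Xu et al., 2022), and the training of shallow networks (Arbel et al., 2019). The objective is nonconvex, so particles might jam in one region and leave another empty. We ask:

> *Does plain gradient descent on finitely many particles reach the target, and with what accuracy?*

**From kernels to electrostatics.** The Coulomb kernel is the natural candidate for a positive answer, and Unterthiner et al. (2018) proposed it to avoid mode collapse. With infinitely many particles, the proposal has been justified. Boufadène and Vialard (2023) and Chizat et al. (2026) prove global exponential convergence of the Wasserstein gradient flow on compact spaces, for targets bounded away from zero.

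**What the infinite-particle theory leaves open.** Mean-field estimates (Serfaty, 2020) can transfer such results to particles that initially approximate a regular density. They do not describe other initializations or the local minima of the particle objective. Earnshaw's theorem does not close this gap. It forbids stable equilibria in empty space, whereas a target density can hold particles in place. Local minima therefore exist, and the problem is to show that all of them are accurate.

**Relation to prior work.** Arbel et al. (2019) and Chen et al. (2025) prove convergence of noise-injected MMD descent under conditions imposed along the trajectory. Xu et al. (2022) give rates for global minimizers. Separation and equidistribution are known for global minimizers of Coulomb energies (Rota Nodari and Serfaty, 2015; Petrache and Rota Nodari, 2018). Those proofs compare the minimizer with distant configurations, which local minimality does not allow.

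Panigrahy et al. (2018) formulate teacher–student learning as the question of whether $N$ moving electrons match $N$ fixed protons. For a designed activation, they show that joint training finds one teacher neuron. They recover the whole network by training one neuron at a time.

The heat-kernel representation of the Coulomb kernel is classical. Zhou et al. (2026) combine it with an occupation density to bound regional probabilities for noninteracting trajectories. We apply both tools to interacting particles. We also adapt a level-set estimate from free-boundary theory (Caffarelli, 1981) and a transport argument of Sodin and Tsirelson (2010).

We make three contributions.

- **Accuracy of every local minimum.** We prove consistency for all bounded densities and the optimal rate for regular ones (Theorem 1).
- **Global convergence of descent.** The same bounds hold for gradient descent from almost every start, with no assumption on its trajectory (Corollary 2).
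- **Simultaneous recovery of atomic targets.** We answer the electron–proton question affirmatively for equal charges on the torus, with a smooth realizable kernel and no overparameterization (Theorem 4).

## 2 A Multi-Scale Kernel and Its Local Minima

### 2.1 Mixing the bandwidths, moving the particles

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$ with $d\ge2$, and let $\gamma_t$ be the periodized density of $\mathcal N(0,t^2I)$. Define

$$
k_\sigma=\int_\sigma^\infty t\,(\gamma_t-1)\,dt .
$$

Since $\partial_t\gamma_t=t\Delta\gamma_t$,

$$
\Delta k_\sigma=1-\gamma_\sigma. \tag{1}
$$

Thus $g=k_0$ is the Coulomb kernel and $k_\sigma=g*\gamma_\sigma$. For $\sigma>0$, the kernel is positive semidefinite and real analytic.

Given a target $\mu$ and particles $X=(x_1,\dots,x_N)$ with $N\ge2$, put

$$
\nu_X=\frac1N\sum_i\delta_{x_i},\qquad
F(X)=\frac N2\iint k_\sigma(x-y)\,d(\nu_X-\mu)(x)\,d(\nu_X-\mu)(y).
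$$

This is $N/2$ times the squared MMD. Write $\mu_\sigma=\mu*\gamma_\sigma$.

Except in the atomic setting of Section 3.3, $\mu$ has a density bounded by $M\ge1$, and

$$
\ell=(MN)^{-1/d},\qquad
\varepsilon=M\ell=M^{1-1/d}N^{-1/d},\qquad
0<\sigma\le\frac{\ell}{\log(1/\ell)}. \tag{2}
$$

Call $X$ **stable** if

$$
\max_i|\nabla_iF(X)|\le N^{-1/d},\qquad \nabla^2F(X)\succeq-\frac1{2dN}I .
$$

Every local minimum is stable.

### 2.2 Curvature controls particle spacing

The $d\times d$ blocks of $\nabla^2F$ are

$$
H_{ii}=\frac1N\sum_{j\ne i}\nabla^2k_\sigma(x_i-x_j)-\nabla^2k_\sigma*\mu(x_i),
\qquad
H_{ij}=-\frac1N\nabla^2k_\sigma(x_i-x_j).
$$

By (1),

$$
\operatorname{tr}H_{ii}=\mu_\sigma(x_i)-\frac1N-\frac1N\sum_{j\ne i}\gamma_\sigma(x_i-x_j)
\le\mu_\sigma(x_i)-\frac1N. \tag{3}
$$

In a positive semidefinite matrix, the diagonal blocks bound the off-diagonal ones. Stability therefore gives $\|H_{ij}\|\le M$, which forces the particles to be at least a constant multiple of $\ell$ apart.

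### 2.3 Flux controls regional mass

Spread each particle over a small ball to obtain a smooth density $\bar\nu$. The field $E=\nabla g*(\bar\nu-\mu_\sigma)$ has the target as its source and the particles as its sinks:

$$
\operatorname{div}E=\mu_\sigma-\bar\nu. \tag{4}
$$

Stability makes $E$ weak on the balls. Where $E$ is strong, there are no particles. Where $E$ is weak, it carries too little flux to sustain a large excess of particles. So no region receives much more than its share. Since both distributions have mass one, no region receives much less.

Call $\mu$ **regular** if there are an open set $S\subseteq\mathbb T$ and constants $m>0$ and $L,A\ge0$ such that:

- $\mu=0$ outside $S$, while $m\le\mu\le M$ and $|\nabla\mu|\le L$ on $S$;
- $\operatorname{vol}\{x:\operatorname{dist}(x,\partial S)\le r\}\le Ar$ for every $r>0$.

The set $S$ need not be connected. The choice $S=\mathbb T$, $A=0$ is allowed.

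**Theorem 1 (Accuracy of every stable configuration).** *Under (2), every stable $X$ satisfies the following bounds, where $C$ depends only on $d$.*

*(a) For any density bounded by $M$,*
$$W_1(\nu_X,\mu)\le C\sqrt M/\log N .$$

*(b) If the density has bounded variation $V=\|\nabla\mu\|_{\mathrm{TV}}$,*
$$W_1(\nu_X,\mu)\le C\sqrt{(1+V)\,\varepsilon\log(MN)} .$$

*(c) If $\mu$ is regular,*
$$W_1(\nu_X,\mu)\le C\Bigl(1+\frac{L+MA}{m}\Bigr)M^{1-1/d}\,N^{-1/d}.$$

*(d) If $\mu$ is regular with $S=\mathbb T$, and $N\ge N_1(d,m,M,L)$,*
$$W_\infty(\nu_X,\mu)\le \frac Cm\,M^{1-1/d}\,N^{-1/d}.$$

The proof is in Appendices A and B.

**The rate is optimal.** For a small constant $c$, balls of radius $c\ell$ around any $N$ points hold at most half of $\mu$. Hence every configuration has $W_1\ge c\ell/2$. In (c) and (d), the worst local minimum is therefore within a constant factor of the best $N$-point approximation. Independent samples from a uniform target lose a logarithmic factor in $W_\infty$, and also in $W_1$ when $d=2$ (Ajtai et al., 1984).

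**Remark (Finitely many bandwidths).** Suppose an even kernel is within $c_d/N$ of $k_\sigma$ in $C^2$. Then every local minimum of its MMD is stable for $F$. Theorem 1 thus also covers sufficiently fine finite sums of Gaussian kernels with the weights above.

## 3 Descent, Obstructions, and Atomic Targets

### 3.1 Reaching a stable configuration

**Corollary 2 (Global convergence).** *Assume (2).*

*(a) Fix a step size $0<h\le c_d\sigma^d$. For Lebesgue-almost every $X^0$, the iterates $X^{n+1}=X^n-h\nabla F(X^n)$ converge to a stable configuration.*

*(b) Take $\sigma=\ell/\log(1/\ell)$. From every $X^0$, perturbed gradient descent returns a stable configuration with probability at least $1-\delta$. For fixed $d$, the number of steps is polynomial in $M$, $N$ and $\log(1/\delta)$.*

*In both cases, the bounds of Theorem 1 apply.*

### 3.2 Why the hypotheses are needed

**Proposition 3 (Two obstructions).** *For all large $N$ and all $\sigma$ satisfying (2):*

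*(a) the uniform target has a critical point with $W_1\ge c_d$;*

*(b) some target with $M\le C_dN^{1/(d-1)}$ has a local minimum with $W_1\ge c_d$.*

By (a), first-order stationarity is insufficient, and "almost every" cannot be replaced by "every" in Corollary 2(a). By (b), the dependence on $M$ cannot be dropped. Appendix C proves both results.

### 3.3 Matching electrons with protons

Now let $\mu=N^{-1}\sum_j\delta_{w_j}$, with distinct $w_1,\dots,w_N$. Let $\kappa$ be the smooth function whose Fourier coefficients are the square roots of those of $k_\sigma$. For a uniform input $z\in\mathbb T$,

$$
F(X)=\frac1{2N}\,\mathbb E_z\Bigl(\sum_i\kappa(z-x_i)-\sum_j\kappa(z-w_j)\Bigr)^2 .
$$

This is the population loss of a student network with exactly as many neurons as its teacher.

Here a landscape argument cannot succeed. Already for $N=2$ and small $\sigma$, there is a local minimum with both electrons $x_i$ bound to one proton (Appendix D.2). We instead bound the occupation density of the joint trajectory to show that such traps are rarely entered.

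**Theorem 4 (Simultaneous recovery).** *Fix distinct $w_1,\dots,w_N$. For almost every $X^0\in\mathbb T^N$ there is $\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$, the flow $\dot X=-\nabla F(X)$ from $X^0$ converges to a permutation of $(w_1,\dots,w_N)$. Consequently, under any absolutely continuous initialization, the probability of exact recovery tends to one as $\sigma\to0$.*

Panigrahy et al. (2018) allow trainable output weights and use Gaussian inputs. Theorem 4 fixes equal output weights and uses uniform inputs, but recovers all neurons by joint training.

## 4 Conclusion

For the Coulomb kernel, second-order stability separates the particles, and a flux inequality then bounds their Wasserstein error. This gives global convergence of finite-particle descent, at the optimal rate for regular targets.

Our results concern the torus, and their constants depend on the dimension. We do not know the best rate for merely bounded densities, and Theorem 4 gives no explicit value of $\sigma_0$. Smoother kernels, including the energy distance, are not covered.

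## Notation and Guide to the Proofs

Appendix A derives spacing and field bounds from stability. Appendix B converts them into transport bounds. Appendix C treats the algorithms and obstructions, and Appendix D treats atomic targets.

We write $|x|$ for the distance to $0$ in $\mathbb T$, and $|\nabla E|$ for the Frobenius norm. In Appendices A–C, implicit constants depend only on $d$. Theorem 1(a)–(c) is trivial for bounded $N$, so we prove it for $N\ge N_0(d)$. By (2), both $\ell$ and $\sigma/\ell$ are then as small as needed.

## A Geometry of Stable Configurations

### A.1 Kernel estimates

**Lemma A.1.** *For $0<\sigma\le1$ and $j\in\{1,2,3\}$,*

$$
|\nabla^jk_\sigma(x)|\lesssim(|x|+\sigma)^{2-d-j},\qquad
|\nabla^j(k_\sigma-g)(x)|\lesssim|x|^{2-d-j}e^{-|x|^2/(4\sigma^2)}. \tag{5}
$$

*The first bound also holds at $\sigma=0$. For $|x|\le1/4$,*

$$
\nabla k_\sigma(x)=-q_\sigma(|x|)\,x+R_\sigma(x),\qquad
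q_\sigma(r)=\frac{\mathbb P(\sigma|G|\le r)}{|\mathbb S^{d-1}|\,r^d}\asymp(r+\sigma)^{-d}, \tag{6}
$$

*where $G\sim\mathcal N(0,I_d)$ and $\|R_\sigma\|_{C^1}\lesssim1$.*

*Proof.* For $t\le1$, we have $|\nabla^j\gamma_t(x)|\lesssim t^{-d-j}e^{-3|x|^2/(8t^2)}$. For $t\ge1$, these derivatives decay exponentially in $t$. Integrating against $t\,dt$ over $(\sigma,\infty)$ and over $(0,\sigma)$ gives (5).

On $\{|x|\le1/4\}$, replacing $\gamma_t$ by the Euclidean Gaussian changes $\int_\sigma^\infty t\nabla\gamma_t\,dt$ by a term bounded in $C^1$. The Euclidean integral is a radial field whose divergence is minus the density of $\sigma G$. The divergence theorem gives (6). ∎

### A.2 Separation

**Lemma A.2.** *There is $c_0=c_0(d)\in(0,1)$ such that, with $a=c_0\ell$, every stable $X$ satisfies*

$$
|x_i-x_j|\ge4a\quad(i\ne j),\qquad \|H_{ii}\|\le2M,\qquad \mu_\sigma(x_i)\ge\frac1{2N}.
$$

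*Proof.* Put $\eta=1/(2dN)$. The matrix $\nabla^2F+\eta I$ is positive semidefinite, so (3) gives

$$
0\le\|H_{ii}+\eta I\|\le\operatorname{tr}(H_{ii}+\eta I)\le\mu_\sigma(x_i)-\frac1{2N}\le M .
$$

This proves the last two assertions. Positive semidefiniteness also gives

$$
\|H_{ij}\|^2\le\|H_{ii}+\eta I\|\,\|H_{jj}+\eta I\|\le M^2 .
$$

Suppose $r=|x_i-x_j|\le1/4$. Differentiate (6) in a direction orthogonal to $x_i-x_j$, which exists because $d\ge2$. This gives

$$q_\sigma(r)\le N\|H_{ij}\|+C\lesssim\ell^{-d}.$$

Hence $r+\sigma\gtrsim\ell$, and $r\gtrsim\ell$ because $\sigma/\ell$ is small. ∎

### A.3 The field near a particle

Fix a smooth radial probability density supported in the unit ball, and let $\beta$ be its rescaling to radius $a$. Set

$$
\bar\nu=\nu_X*\beta,\qquad f=\bar\nu-\mu_\sigma,\qquad E=\nabla g*f,\qquad B_i=\overline B(x_i,a).
$$

The balls are disjoint, so $\bar\nu\lesssim M$ and $|\nabla\bar\nu|\lesssim M/\ell$. The field $E$ is a smooth gradient and satisfies (4).

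**Lemma A.3.** *Let $X$ be stable. Then $|E|\lesssim\varepsilon\log(1/\ell)$ on every $B_i$. If $\mu$ is $(M/\ell)$-Lipschitz on $B(x_i,4a)$, then $|E|\lesssim\varepsilon$ on $B_i$.*

*Proof.* **Values at the center.** Away from $0$, the field $\nabla g$ is harmonic. By the mean value property, spreading a particle $j\ne i$ does not change its contribution to $E(x_i)$ or $\nabla E(x_i)$. By (2) and (5), replacing $g$ by $k_\sigma$ in these contributions costs at most $C\ell^{-d}e^{-c\log^2(1/\ell)}\le\ell$ in total.

Particle $i$ contributes zero to $E(x_i)$, because $\nabla g$ is odd. It contributes $O(a^{-d}/N)=O(M)$ to $\nabla E(x_i)$. Therefore

$$
|E(x_i)|\le|\nabla_iF|+\ell\lesssim\varepsilon,\qquad
|\nabla E(x_i)|\lesssim\|H_{ii}\|+M\lesssim M .
$$

**Bounded targets.** For $x\in B_i$, split the convolution at distance $2a$ from $x_i$. By (5),

$$
|E(x)-E(x_i)|\lesssim\|f\|_\infty\Bigl(a+a\int_a^1\frac{dr}r\Bigr)\lesssim\varepsilon\log(1/\ell).
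$$

**Locally Lipschitz targets.** For $x\in B(x_i,2a)$ and every $y$, we have $|\mu(x-y)-\mu(x)|\lesssim M|y|/\ell$. Integrating against $|\nabla\gamma_\sigma(y)|$ shows that $|\nabla\mu_\sigma(x)|\lesssim M/\ell$.

Let $\zeta$ equal one on $B(x_i,3a/2)$ and zero outside $B(x_i,2a)$, with $0\le\zeta\le1$ and $|\nabla\zeta|\lesssim1/a$. On $B_i$,

$$
|\nabla^2(g*(\zeta f))|\lesssim a\|\nabla(\zeta f)\|_\infty\lesssim M,
\qquad
|\nabla^3(g*((1-\zeta)f))|\lesssim M/a .
$$

Thus $\nabla E$ varies by $O(M)$ on $B_i$. The bounds at the center give $|\nabla E|\lesssim M$, and then $|E|\lesssim\varepsilon$, on $B_i$. ∎

## B Flux Estimates and Transport Bounds

### B.1 A one-sided source–sink inequality

**Lemma B.1.** *Let $\varphi\ge0$ be Lipschitz, and suppose $|E|\le\theta$ on $\operatorname{supp}\varphi\cap\operatorname{supp}\bar\nu$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to zero on $[0,\theta]$ and equal to one on $[t,\infty)$. Then*

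$$
\int\varphi\,(\bar\nu-\mu_\sigma)\le t\|\nabla\varphi\|_{L^1}+\int\varphi\,|E|\,|\psi'(|E|)|\,|\nabla E| .
$$

*Proof.* We have $\varphi\,\psi(|E|)\,\bar\nu=0$ and $\varphi\,\psi(|E|)\,\mu_\sigma\ge0$. Hence (4) gives

$$
\int\varphi(\bar\nu-\mu_\sigma)
\le-\int\varphi\,(1-\psi(|E|))\operatorname{div}E
=\int E\cdot\nabla\bigl[\varphi\,(1-\psi(|E|))\bigr].
$$

Expand the gradient, and use $|E|\le t$ wherever $\psi(|E|)<1$. ∎

### B.2 Energy of the transition layer

**Lemma B.2.** *Fix $\theta>0$. Let $\bar\nu^{\,\mathrm b}$ be the part of $\bar\nu$ carried by some subcollection of the balls, and suppose $|E|\le\theta$ on all other balls. Then*

$$
\int_{\{2\theta\le|E|\le3\theta\}}|\nabla E|^2
\lesssim\theta\bigl(\|\nabla\mu_\sigma\|_{L^1}+\|\nabla\bar\nu^{\,\mathrm b}\|_{L^1}\bigr).
$$

*Proof.* Choose a smooth radial convex function $\Psi$ on $\mathbb R^d$ with $\Psi=0$ on $\{|z|\le\theta\}$, $|\nabla\Psi|\le1$ everywhere, and $\nabla^2\Psi\succeq(c/\theta)I$ on $\{2\theta\le|z|\le3\theta\}$. It suffices to rescale one such function for $\theta=1$.

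Because $E$ is a gradient, $\Delta E=\nabla\operatorname{div}E=\nabla(\mu_\sigma-\bar\nu)$. Integration by parts yields

$$
\sum_k\int\nabla^2\Psi(E)[\partial_kE,\partial_kE]
=-\int\nabla\Psi(E)\cdot\nabla(\mu_\sigma-\bar\nu).
$$

The integrand on the left is nonnegative, and is at least $(c/\theta)|\nabla E|^2$ on the layer. On the right, $\nabla\Psi(E)$ vanishes on every ball outside the subcollection. ∎

### B.3 Proof of Theorem 1

Smoothing moves each measure by $O(\ell)$ in $W_1$. Both smoothed measures have mass one, so a test function may be shifted to be nonnegative. By Kantorovich duality, it is enough in (a)–(c) to bound $\int\varphi(\bar\nu-\mu_\sigma)$ for $1$-Lipschitz $\varphi$ with $0\le\varphi\le\sqrt d$.

**(a) Bounded densities.** If $N<M^{2d}$, then $\sqrt M/\log N\gtrsim1$ and the claim is trivial. Otherwise take $\theta=C\varepsilon\log(1/\ell)$ from Lemma A.3, so that $\theta\lesssim N^{-1/(2d)}\log N$.

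Apply Lemma B.1 with $t=\sqrt\theta$ and with $\psi(s)$ affine in $\log s$ on $[\theta,t]$. Then $s|\psi'(s)|\le2/\log(1/\theta)$. Since $E$ is a gradient,

$$\|\nabla E\|_{L^2}=\|\operatorname{div}E\|_{L^2}\lesssim\sqrt M .$$

Therefore

$$
\int\varphi(\bar\nu-\mu_\sigma)\lesssim\sqrt\theta+\frac{\sqrt M}{\log(1/\theta)}\lesssim\frac{\sqrt M}{\log N}.
$$

**(b) Bounded variation.** Again take $\theta=C\varepsilon\log(1/\ell)$. We may assume $\theta\le1$. Let $\psi$ rise linearly from zero to one on $[2\theta,3\theta]$. Apply Lemma B.1, Cauchy–Schwarz, and Lemma B.2 with the empty subcollection:

$$
\int\varphi(\bar\nu-\mu_\sigma)\lesssim\theta+\int_{\{2\theta\le|E|\le3\theta\}}|\nabla E|\lesssim\theta+\sqrt{V\theta}.
$$

**(c) Regular densities.** If $L\ell>M$, then $\varepsilon L/m\ge1$ and the claim is trivial. Assume $L\le M/\ell$.

Call a particle *interior* if $B(x_i,4a)\subseteq S$. By Lemma A.3, $|E|\le\theta:=C\varepsilon$ on the balls of interior particles.

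A particle farther than $4a$ from $S$ would satisfy

$$\mu_\sigma(x_i)\le M\,\mathbb P(\sigma|G|>4a)<M\ell^d/2=1/(2N),$$

contradicting Lemma A.2. So the balls of all non-interior particles lie within $5a$ of $\partial S$. Their contribution $\bar\nu^{\,\mathrm b}$ satisfies $\|\nabla\bar\nu^{\,\mathrm b}\|_{L^1}\lesssim MA$.

The functions $\mu\min\{1,\operatorname{dist}(\cdot,S^c)/r\}$ have variation at most $L+MA$ and converge to $\mu$ in $L^1$ as $r\to0$. Hence $\|\nabla\mu_\sigma\|_{L^1}\le L+MA$. Lemma B.2 gives

$$
\int_{\{2\theta\le|E|\le3\theta\}}|\nabla E|^2\lesssim\varepsilon(L+MA). \tag{7}
$$

Let $\chi$ rise linearly from zero to one as $\operatorname{dist}(\cdot,S^c)$ goes from $6a$ to $7a$. If $S=\mathbb T$, take $\chi=1$. Both $\nabla\chi$ and $(1-\chi)\bar\nu$ are supported within $7a$ of $\partial S$. Thus

$$
\|\nabla\chi\|_{L^1}\lesssim A,\qquad \int(1-\chi)\bar\nu\lesssim A\varepsilon .
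$$

Only interior balls meet $\operatorname{supp}\chi$. On $\operatorname{supp}\chi\cap\{|E|>\theta\}$, we therefore have $\bar\nu=0$ and $\operatorname{div}E=\mu_\sigma\ge m/2$. It follows that $|\nabla E|\lesssim|\nabla E|^2/m$ on this set.

Apply Lemma B.1 to $\varphi\chi$, with $\psi$ linear on $[2\theta,3\theta]$, and use (7):

$$
\int\varphi(\bar\nu-\mu_\sigma)
\le\int\varphi\chi(\bar\nu-\mu_\sigma)+\sqrt d\int(1-\chi)\bar\nu
\lesssim\varepsilon(1+A)+\frac{\varepsilon(L+MA)}m .
$$

Since $m\le M$, this is the stated bound.

**(d) A uniform bound on the field.** Splitting $\nabla g$ smoothly at a small radius $r$ gives

$$\|E\|_\infty\lesssim Mr+r^{-d}W_1(\bar\nu,\mu_\sigma).$$

By (c), we have $L\|E\|_\infty<m^2/d$ once $N\ge N_1$. All particles are interior, and outside their balls

$$
\tfrac12\Delta|E|^2=|\nabla E|^2+E\cdot\nabla\mu_\sigma\ge m^2/d-L\|E\|_\infty>0 .
$$

So $|E|$ attains its maximum on one of the balls, and $\|E\|_\infty\lesssim\varepsilon$.

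Put $\widetilde E=E-\int_0^\sigma t\,\nabla(\mu*\gamma_t)\,dt$. Then $\operatorname{div}\widetilde E=\mu-\bar\nu$ and $\|\widetilde E\|_\infty\lesssim\varepsilon+M\sigma\lesssim\varepsilon$.

Partition $\mathbb T$ into cubes of side $r\asymp\varepsilon/m$, with $r\ge2d\|\widetilde E\|_\infty/m$. Given a closed set $K$, let $U$ be the union of the cubes meeting $K$. Let $U'$ consist of $U$ and all cubes sharing a face with it. Each boundary face of $U$ belongs to a cube of $U'\setminus U$, so the divergence theorem gives

$$
\bar\nu(K)\le\bar\nu(U)\le\mu(U)+\frac{2d\|\widetilde E\|_\infty}{r}\operatorname{vol}(U'\setminus U)\le\mu(U').
$$

The set $U'$ lies within $2\sqrt d\,r$ of $K$. Strassen's coupling theorem gives $W_\infty(\bar\nu,\mu)\le2\sqrt d\,r$. Finally, $W_\infty(\nu_X,\bar\nu)\le a$. ∎

## C Algorithms and Obstructions

### C.1 Proof of Corollary 2

We have $\|\nabla^jk_\sigma\|_\infty\lesssim\sigma^{2-d-j}$ for $j=2,3$. By the block formulas, $\nabla F$ is $\Lambda$-Lipschitz and $\nabla^2F$ is $\rho$-Lipschitz, with $\Lambda=C\sigma^{-d}$ and $\rho=C\sigma^{-d-1}$.

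**Plain descent.** For $h<1/\Lambda$, each step decreases $F$ by at least $h|\nabla F|^2/2$. Since $F$ is analytic and $\mathbb T^N$ is compact, the iterates converge to a critical point (Absil et al., 2005).

For a $C^2$ function with $\Lambda$-Lipschitz gradient and $h<1/\Lambda$, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). Apply this to the periodic lift of $F$. Almost every limit has $\nabla F=0$ and $\nabla^2F\succeq0$, so it is stable.

**Perturbed descent.** For $\tau\le\Lambda^2/\rho$, the method of Jin et al. (2017) returns, with probability at least $1-\delta$, a point with $|\nabla F|\le\tau$ and $\nabla^2F\succeq-\sqrt{\rho\tau}\,I$. Up to polylogarithmic factors, it takes $\Lambda(F(X^0)-\min F)/\tau^2$ steps.

Choose $\tau=\min\{N^{-1/d},\,(2dN)^{-2}/\rho,\,\Lambda^2/\rho\}$. The output is then stable. Since $0\le F\le2N\|k_\sigma\|_\infty$, the number of steps is polynomial. ∎

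### C.2 Proof of Proposition 3

**(a) A critical point on a circle.** Take $x_i=(i/N)e_1$. The uniform target exerts no force. The differences $x_i-x_j$ form a symmetric set and $\nabla k_\sigma$ is odd, so $\nabla F=0$. All particles lie on one circle, so $W_1\gtrsim1$.

**(b) Narrow traps.** Choose $N$ points $z_i$ of a grid with spacing $\asymp N^{-1/d}$ inside a cube of side $1/4$. Put $r=cN^{-1/(d-1)}$ and

$$
\mu=\tfrac12\operatorname{Unif}(\mathbb T)+\frac1{2N}\sum_i\operatorname{Unif}(B(z_i,r)).
$$

For large $N$, the radius $r$ is much smaller than the spacing. Also $M\asymp N^{1/(d-1)}$, $\ell\asymp r$, and $\sigma/r\to0$.

Restrict $F$ to $\prod_i\overline B(z_i,r)$, and suppose $|x_i-z_i|=r$. By (6) and the divergence theorem, the $i$th ball contributes at least $c'/(Nr^{d-1})-O(1)$ to the outward component of $\nabla_iF$. By (5), all other contributions are

$$O\Bigl(N^{-1}\sum_{j\ne i}|z_i-z_j|^{1-d}\Bigr)=O(1).$$

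These constants do not depend on $c$, so the outward component is positive when $c$ is small. The restricted minimum is therefore interior, and it is a local minimum of $F$. Its particles lie within $r$ of the small cube, while half of $\mu$ is uniform. Hence $W_1\gtrsim1$. ∎

## D Atomic Targets

Constants in this appendix may depend on $N$ and on the protons.

### D.1 Proof of Theorem 4

A *stage* consists of $n$ free electrons, $n$ free protons, and a matching of the other electrons to the other, *occupied*, protons. Let $\mathcal Z\subset\mathbb T^n$ be the set of positions of the free electrons in which none coincides with another or with any proton. On $\mathcal Z$, consider the reduced dynamics

$$
\dot y_i=v_i(y)=\frac1N\Bigl[\sum_{j\ \mathrm{free}}\nabla g(y_i-w_j)-\sum_{j\ne i}\nabla g(y_i-y_j)\Bigr].
$$

Let $T$ be the maximal existence time in $\mathcal Z$.

**Occupation density.** Let $n\ge1$. Since $\Delta g=1$ away from zero, $\operatorname{div}v=n/N$. The time-$t$ flow is injective on its domain and has Jacobian $e^{nt/N}$. For every measurable $u\ge0$, a change of variables gives

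$$
\int u(y(t))\,\mathbf 1_{\{t<T\}}\,dy(0)\le e^{-nt/N}\int u .
$$

Taking $u=1$ shows that $T<\infty$ almost everywhere. Taking $u=|v|\mathbf 1_D$ and integrating in $t$ gives

$$
\int(\text{length of the path inside }D)\,dy(0)\le N\int_D|v|. \tag{8}
$$

The speed $|v|$ is bounded by a constant times a finite sum of terms $|\pi|^{1-d}$. Here $\pi$ is the difference between two free electrons, or between a free electron and a free proton. These terms are integrable. So almost every path has finite length and converges to a point $y(T)\notin\mathcal Z$.

**Collisions are simple.** Let $\Sigma$ be the set of configurations that have two distinct coincidences, or an electron at an occupied proton. Let $D_r$ be its $r$-neighborhood. We bound $\int_{D_r}|v|$ for small $r$.

- For an electron within $r$ of an occupied proton, each term $|\pi|^{1-d}$ is either bounded or integrable in another electron's position. The contribution is $O(r^d)$.
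- Two distinct coincidences are either incompatible or confine two independent differences to balls of radius $O(r)$. Integrating $|\pi|^{1-d}$ then gives $O(r^{d+1})$.

A path from outside $D_r$ to $\Sigma$ has length at least $r$ inside $D_r$. By (8), the starts that reach $\Sigma$ have measure at most $\operatorname{vol}(D_r)+O(r^{d-1})$. Letting $r\to0$ shows that they form a null set.

Thus, almost surely, $y(T)$ has exactly one coincidence. It cannot be between two electrons, because by (6) their distance increases near such a point. So one electron reaches a free proton $w_j$. The others reach a point $y'$ in the set $\mathcal Z$ of the next stage.

**Null sets remain null.** Fix the colliding pair and an open set $O\subset\mathbb T^{n-1}$. A path with $y'\in O$ has length at least $r$ in $B(w_j,r)\times O$ for all small $r$. Moreover,

$$
\int_{B(w_j,r)\times O}|v|\lesssim r\operatorname{vol}(O)+r^d .
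$$

By (8) and Fatou's lemma, these starts have measure $O(\operatorname{vol}(O))$. Hence the starts whose $y'$ lies in a given null set also form a null set.

**Returning to the smooth kernel.** Call $y\in\mathcal Z$ *good* if there are $r_0,\sigma_0>0$ with the following property. For every $\sigma\le\sigma_0$, the gradient flow of $F$ converges to a permutation of the protons whenever the free electrons start within $r_0$ of $y$ and each matched electron starts within $r_0$ of its proton. We show by induction on $n$ that almost every $y$ is good.

Consider a matched electron with displacement $z$ from its proton. While the other charges remain a fixed distance away, (6) gives

$$
\dot z=-q_\sigma(|z|)\,z/N+O(1). \tag{9}
$$

Fix a small $c>0$. If $r_0$ and then $\sigma$ are small enough, (9) points strictly inward whenever $c\sigma\le|z|\le r_0$.

For $n=0$, every electron therefore enters and remains in $\{|z|\le c\sigma\}$. On this product of balls, (6) gives $H_{ii}\succeq c'\sigma^{-d}I$ and $H_{ij}=O(1)$. So $F$ is strongly convex there for small $\sigma$, and the flow converges to its minimizer, the exact matching.

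For $n\ge1$, the preceding steps and the induction hypothesis show that almost every reduced path ends in a simple collision with a good $y'$. Let $r_0'$ be the radius in the definition of goodness for $y'$. Choose $T'<T$ such that $y(T')$ is within $r_0'/2$ of $y(T)$.

On $[0,T']$, the reduced path stays a positive distance from every coincidence. While the true free electrons remain near this path, (9) keeps each matched electron within $r_0$ of its proton. Each matched pair then exerts a force $O(r_0)$ on the free electrons. Also, $\nabla k_\sigma\to\nabla g$ uniformly away from zero.

By Grönwall's inequality, the true free electrons converge uniformly on $[0,T']$ to the reduced path as $r_0$ and $\sigma/r_0$ tend to zero. At time $T'$, the true state thus meets the starting condition in the definition of goodness for $y'$. Hence $y$ is good.

The case $n=N$ proves the first assertion of the theorem. Dominated convergence gives the second. ∎

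### D.2 A bad local minimum with two atoms

Let $N=2$ and $x_i=w_1+\sigma y_i$. Put $b(r)=r\,q_1(r)$ and $K(y)=-\int_0^{|y|}b(r)\,dr$. By (6), after subtracting a constant, $2\sigma^{d-2}F$ converges locally uniformly as $\sigma\to0$ to

$$
J(y_1,y_2)=K(y_1-y_2)-K(y_1)-K(y_2).
$$

We have $J(0,y_2)=0$ and $\nabla_{y_1}J(0,y_2)\ne0$ for $y_2\ne0$. Hence $\inf J<0$.

For $|y_1|\le|y_2|$, the triangle inequality gives

$$
J\ge\int_0^{|y_1|}\bigl[b(r)-b(r+|y_2|)\bigr]\,dr .
$$

The function $b$ is nonnegative and eventually decreases to zero. So $\liminf J\ge0$ as $(y_1,y_2)\to\infty$, using symmetry in the two electrons. On a large ball, the minimum of $J$ is therefore strictly below its boundary values. For small $\sigma$, the same holds for the rescaled $F$. This gives a local minimum with both electrons within $O(\sigma)$ of $w_1$. ∎
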